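# The degree of ill-posedness under stationary noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The degree of ill-posedness of a statistical inverse problem depends on the noise only through the variances of its coefficients in the singular basis. We ask whether it still gives the minimax error when these coefficients form an arbitrary stationary Gaussian sequence. Under a mild regularity condition on the operator and the source set, there are exactly two possibilities: the degree gives the correct order, or the solution can be recovered without error at every noise level. The alternative is decided by a number $\sigma\in[0,1]$, which we compute from the spectral density. For subexponential problems the minimax error is asymptotically equal to that under white noise of level $\sigma\delta$.

## 1. Introduction

We consider the reconstruction of $x$ from data $y_\delta=Ax+\delta\xi$, where $A\colon X\to Y$ is a compact injective operator between infinite-dimensional real Hilbert spaces. Fix a singular system $Au_k=t_kv_k$ with $t_0\ge t_1\ge\dots>0$, and put $s_k=t_k^2$ and $x_k=\langle x,u_k\rangle$. The data are the numbers

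$$y_k=t_kx_k+\delta\xi_k,\qquad k=0,1,\dots\tag{1.1}$$

We let $(\xi_k)$ be any centered *stationary* Gaussian sequence of unit variance. Such noise arises when the coefficients are measured one after another by the same device, or when $A$ attenuates a signal in discrete time. Its covariances are

$$\mathbf E\,\xi_k\xi_l=\int_{\mathbb T}z^{k-l}\,d\nu,\qquad \nu=w\,m+\nu_s .$$

Here $\nu$ is a probability measure on the unit circle, symmetric under conjugation, $m$ is normalized Lebesgue measure, and $\nu_s$ is singular. White noise is the case $\nu=m$.

An index function is a nonnegative non-decreasing function that tends to zero at zero. Given a positive index function $\varphi$, put $\varphi_k=\varphi(s_k)$ and $\|x\|_\varphi^2=\sum x_k^2/\varphi_k^2$. The minimax error over the source set $A_\varphi(R)=\{\|x\|_\varphi\le R\}$ is

$$e_\nu(\delta):=\inf_{\hat x}\sup_{x\in A_\varphi(R)}\big(\mathbf E\|x-\hat x\|^2\big)^{1/2},$$

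the infimum being over all measurable estimators.

Mathé [10] defines the *degree of ill-posedness* as the reciprocal of the pointwise supremum

$$\sup\big\{\psi \text{ index function},\quad \mathbf E\|A^{-1}\xi\|_{1/\psi}^2\le1\big\}.\tag{1.2}$$

For white noise he finds that it equals $\alpha(t)=(\sum_{s_k\ge t}1/s_k)^{1/2}$. The accuracy it predicts is obtained by balancing $R\varphi$ against $\delta\alpha$. With $\alpha_n^2=\sum_{k\le n}1/s_k$, we write this as

$$r(\delta):=\sup_n\min\{R\varphi(s_n),\delta\alpha(s_n)\}=\sup_n\min\{R\varphi_n,\delta\alpha_n\}.$$

The expectation in (1.2) ignores correlations, so every stationary noise as above has the same degree $\alpha$. This raises two questions.

– For which $\nu$ does $\alpha$ describe the best possible accuracy?

– What takes its place when it does not?

**Earlier work.** For white noise, the lower bound of [10] needs an additional assumption. Ding and Mathé [3] removed it, so that $e_m\asymp r$ always holds. Exact asymptotics for independent coefficients are due to Pinsker [11]. Efromovich and Pinsker [4] extended them to heteroscedastic regression, where an integrated variance replaces the noise variance. Upper bounds for noise with bounded covariance are given in [2]. The lower bounds of Johnstone and Silverman [5] for correlated noise use the conditional variance of one coefficient given all the others. For a stationary sequence, these variances stay away from zero only if $1/w$ is integrable. We impose no condition on $\nu$.

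Our analysis connects the two questions with the *splitting problem* of weighted polynomial approximation. That problem was studied by Khrushchev [6], Kriete and MacCluer [8], Malman [9], and Bergqvist and Malman [1], and we use their methods in Section 2. To our knowledge the connection and its statistical consequences are new.

In Section 2 we show that a part of the noise can be computed from the data, and that its removal changes the degree from $\alpha$ to $\sigma\alpha$. Section 3 contains the main result, Theorem 3: the error vanishes if $\sigma=0$, and for regular problems it is otherwise of order $r(\delta)$. In the subexponential range we prove $e_\nu(\delta)\sim e_m(\sigma\delta)$. Section 4 gives examples, one of which shows that some regularity is necessary.

## 2. The effective degree of ill-posedness

### 2.1. Observable noise

The operator and the smoothness enter this section only through the non-increasing sequence

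$$b_k:=t_k\varphi_k .$$

Write $|S|=m(S)$ and $\hat g(k)=\int g\bar z^k\,dm$. For an analytic polynomial $p$ and for $g\in L^1(m)$, let

$$\|p\|_b^2:=\sum_{k\ge0}|\hat p(k)|^2b_k^2,\qquad \|g\|_*^2:=\sum_{k\ge0}|\hat g(k)|^2/b_k^2 .$$

The map $g\mapsto g^\#$, $g^\#(z)=\overline{g(\bar z)}$, conjugates the Fourier coefficients. Outer functions are normalized to be positive at the origin. For these, and for the theorems of Szegő and of F. and M. Riesz, see [7].

For $p$ with real coefficients, the signal contributes at most $\|p\|_b\|x\|_\varphi$ to the statistic $\sum\hat p(k)y_k$. If $\|p\|_b$ is small, this statistic is almost pure noise.

**Definition 1.** *A random variable is* observable *if it is an $L^2$-limit of sums $\sum_k\hat p_n(k)\xi_k$, where the $p_n$ are polynomials with real coefficients and $\|p_n\|_b\to0$. Let $\tilde\xi_k$ be $\xi_k$ minus its orthogonal projection onto the closed subspace of observable variables. The* effective degree of ill-posedness *is the degree obtained from (1.2) with $\tilde\xi$ in place of $\xi$.*

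We shall use the spectral isometry, which sends $\xi_k$ to $z^k\in L^2(\nu)$.

### 2.2. The core of the spectrum

**Definition 2.** *Let*

$$\mathcal G:=\{g\in L^2(m),\quad |g|^2\le w,\ \ \|g\|_*<\infty\}.$$

*The* core *$E$ is the essential union, with respect to $m$, of the sets $\{g\ne0\}$, $g\in\mathcal G$. We put*

$$\sigma^2:=\int_Ew\,dm .$$

The class $\mathcal G$ is invariant under $g\mapsto g^\#$. We may therefore take $E$ to be a symmetric Borel set with $\nu_s(E)=0$. Note that $\sigma=0$ exactly when $\mathcal G=\{0\}$.

**Lemma 1.** *If $g\in L^1(m)$ and $O\in H^\infty$, then $\|\bar Og\|_*\le\|O\|_\infty\|g\|_*$.*

*Proof.* Since $b$ is non-increasing, the backward shift is a contraction on $\ell^2(b^{-2})$. If $O$ is a polynomial, multiplication by $\bar O$ acts on $(\hat g(k))_{k\ge0}$ as the polynomial $O^\#$ in this shift, so von Neumann's inequality applies. The general case follows by taking Fejér means of $O$ and using dominated convergence and Fatou's lemma. □

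The next lemma is a version of the duality argument in [6], see also [9, §1.5].

**Lemma 2.** *If $f\in L^2(\nu)$ vanishes on $E$, then there are polynomials $p_n$ with $\|p_n\|_b\to0$ and $p_n\to f$ in $L^2(\nu)$. If $f=f^\#$, they can be taken with real coefficients.*

*Proof.* Consider a continuous functional on $\ell^2(b^2)\oplus L^2(\nu)$ that annihilates all pairs $(\hat p,p)$. Its second component is represented by some $F\in L^2(\nu)$ with

$$\sum_{k\ge0}b_k^{-2}\Big|\int\bar z^kF\,d\nu\Big|^2<\infty .$$

After subtraction of an $H^2$ density, the measure $F\nu$ has no nonzero coefficients of index $k\ge0$. By the F. and M. Riesz theorem it is absolutely continuous. Thus $F=0$ $\nu_s$-a.e. and $\|Fw\|_*<\infty$.

Since $|F|^2w$ is integrable, there is an outer function $O$ with $|O|=1/\max\{1,|F|\sqrt w\}$. Lemma 1 gives $\bar OFw\in\mathcal G$. Hence $F=0$ $\nu$-a.e. outside $E$, and the functional annihilates $(0,f)$. The Hahn–Banach theorem yields the $p_n$. For the last assertion, pass to $(p_n+p_n^\#)/2$. □

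Recall Szegő's condition

$$\int_{\mathbb T}\log w\,dm>-\infty.\tag{2.1}$$

**Proposition 1.** *Under (2.1) we have $|E|=1$. If (2.1) fails and $b_k\le Ce^{-\kappa k}$ for some $\kappa>0$, then $\sigma=0$.*

*Proof.* Under (2.1), let $D$ be outer with $|D|^2=w$. Then $\bar D\in\mathcal G$, so $|E|=1$.

Now let $b_k\le Ce^{-\kappa k}$ and $0\ne g\in\mathcal G$. The Fourier series of $\bar g$ defines an analytic function $f\not\equiv0$ on $e^{-\kappa}<|z|<1$, and $f(\rho\,\cdot)\to\bar g$ in $L^2(m)$ as $\rho\to1$. The mean of $\log|f|$ over $|z|=\rho$ is a finite convex function of $\log\rho$, so it is bounded below as $\rho\to1$. The functional $\int\log|\cdot|\,dm$ is upper semicontinuous on $L^2(m)$. Hence $\int\log|g|\,dm>-\infty$, which implies (2.1). □

**Assumption 1.** *At least one of the following holds:*

*(a) Szegő's condition (2.1);*

*(b) $b_jb_l\le Cb_{j+l}$ for all $j,l\ge0$;*

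*(c) $b_k\le Ce^{-\kappa k}$ for some $\kappa>0$.*

Conditions (b) and (c) do not involve the noise. Log-convex sequences satisfy (b), and log-concave ones satisfy (c). Both conditions persist if $b$ is changed by factors bounded above and below. The usual moderately and severely ill-posed problems are therefore covered for every $\nu$.

The following lemma replaces the spectral factorization $w=|D|^2$, which does not exist when (2.1) fails.

**Lemma 3.** *Let $\sigma>0$ and $0<\theta<1$. There is $g\in\mathcal G$ with real coefficients such that*

$$g\ne0\ \text{ a.e. on }E,\qquad \|g\|_*>0,\qquad \theta\sigma^2\le\|g\|_2^2\le\sigma^2 .$$

*Under Assumption 1 there is, in addition, $H\in\ell^2(\mathbb Z)$ with $H\ge|\hat g|$ and*

$$|\hat g(k-j)|\,\frac{b_j}{b_k}\le H(k-j),\qquad j,k\ge0.\tag{2.2}$$

*Proof.* Under (2.1), take $g=\bar D$ and $H=|\hat g|$. Suppose from now on that (2.1) fails.

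Every member $f$ of $\mathcal G$ equals $f'+if''$, where $f'=(f+f^\#)/2$ and $f''=(f-f^\#)/(2i)$ lie in $\mathcal G$ and have real coefficients. Hence there are $g_1,g_2,\ldots\in\mathcal G$ with real coefficients such that the sets $\{g_i\neq0\}$ cover almost all of $E$. Put

$$g_0=\sum_{i\ge1} c_i\,\frac{g_i}{1+\|g_i\|_*},$$

with $c_i$ independent and uniform on $[0,2^{-i}]$. Then $g_0\in\mathcal G$. By Fubini's theorem we can fix the $c_i$ so that $g_0\ne0$ a.e. on $E$.

Let $O$ be outer, with modulus $\min\{n,\sqrt w/|g_0|\}$ on $E$ and $1$ elsewhere. This modulus is symmetric and lies in $[1,n]$. By Lemma 1, the function $g=\bar Og_0$ belongs to $\mathcal G$, and it has real coefficients. Moreover, $|g|^2=\min\{n^2|g_0|^2,w\}$ increases to $w1_E$, so a large $n$ gives the bounds on $\|g\|_2$. If $\|g\|_*$ were zero, then $\bar g$ would be a nonzero element of $H^2$, forcing (2.1).

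By Proposition 1, Assumption 1 now reduces to (b). Then (2.2) holds with $H(l)=|\hat g(l)|$ for $l<0$ and $H(l)=|\hat g(l)|\max\{1,C/b_l\}$ for $l\ge0$. □

**Theorem 1.** *Under Assumption 1, the sequence $\tilde\xi$ is stationary with spectral density $w1_E$. The effective degree of ill-posedness is $\sigma\alpha$.*

*Proof.* By Lemma 2, every $f=f^\#$ that vanishes on $E$ corresponds to an observable variable.

Conversely, suppose that $\|p_n\|_b\to0$ and $p_n\to f$ in $L^2(\nu)$. To show that $f$ vanishes on $E$, we may assume $\sigma>0$. Take $g$ from Lemma 3. Then $\|z^jg\|_*<\infty$ for every $j\in\mathbb Z$, by (2.2) for $j\ge0$ and by monotonicity of $b$ for $j<0$. Hence

$$\Big|\int p_n\,\overline{z^jg}\,dm\Big|\le\|p_n\|_b\,\|z^jg\|_*\to0 .$$

Since $|g|^2\le w$, we have $p_n\bar g\to f\bar g$ in $L^2(m)$. All coefficients of $f\bar g$ therefore vanish, and $f=0$ on $E$.

Thus $\tilde\xi_k$ corresponds to $z^k1_E$. It follows that $\mathbf E\|A^{-1}\tilde\xi\|^2_{1/\psi}=\sigma^2\sum\psi^2(s_k)/s_k$. The supremum (1.2) is therefore $1/\sigma$ times its value for white noise, which is $1/\alpha$ by [10, Theorem 1]. □

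### 2.3. Computation of the core

It remains to find $E$ when $b$ decays subexponentially. We consider the following pairs $(M,h)$.

| $M(k)$ | $h(\ell)$, $0<\ell\le1$ |
|---|---|
| $\log k$ | $\ell\log(e/\ell)$ |
| $k^\beta$, $0<\beta<1/2$ | $\ell^{(1-2\beta)/(1-\beta)}$ |
| $k^\beta$, $1/2\le\beta<1$ | $1$ |

A closed set $K\subset\mathbb T$ is an *$h$-Carleson set* if $\sum h(|I|)<\infty$, summed over its complementary arcs $I$. In the last row these sets are the finite unions of closed arcs and points.

**Theorem 2.** *Suppose that $\log(1/b_k)\asymp M(k)$ as $k\to\infty$. Then $E$ is the essential union of the $h$-Carleson sets $K$ with $\int_K\log w\,dm>-\infty$.*

In the language of weighted Bergman spaces, the last row is contained in [9, Theorem A]. For the first two rows, the criterion for $|E|=0$ is [1, Corollaries 1.4 and 1.5]. We need the set $E$ itself, and obtain it by localizing the arguments of [6] and [1]. We use the following case of [1, Theorem 1.2].

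**Fact 1.** *Let $h$ be continuous and increasing on $[0,\infty)$ with $h(0)=0$. Suppose that $h(\ell)/\ell$ is decreasing and tends to infinity as $\ell\to0$. Let $W\colon I\to[0,\infty]$ be measurable on a compact interval. Consider all $f$ with $0\le f\le W$ and $\int_Jf\le h(|J|)$ for every interval $J\subset I$. The supremum of $\int_If$ over these is at least*

$$\frac13\inf\Big\{\sum_ih(|J_i|)+\int_{I\setminus\bigcup J_i}W\Big\},$$

*where the infimum runs over countable families of intervals.*

When applying this, we extend $h$ by $h(\ell)=\sqrt\ell$ for $\ell>1$.

*Proof of Theorem 2.* Denote the essential union by $E'$, and put $\Lambda(\ell)=h(\ell)/\ell$.

*Step 1: $E'\subset E$.* In the last row, let $\log w$ be integrable on a proper arc. Choose a Gevrey function $0\le f\le1$ that is positive exactly on the interior of the arc and satisfies $|\hat f(k)|\le C\exp(-|k|^{\beta'})$ for some $\beta'\in(\beta,1)$. Let $O$ be outer with modulus $\min\{1,\sqrt w\}$ on the arc and $1$ elsewhere. Then $\bar Of\in\mathcal G$ by Lemma 1, so almost all of the arc lies in $E$.

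In the first two rows, let $K$ be as in the theorem, and suppose that $S=K\setminus E$ has positive measure. Lemma 2, applied to $1-1_E$, gives polynomials with $\|p_n-1\|_b\to0$ and $p_n\to1_E$ in $L^2(\nu)$. In particular $p_n(0)\to1$, and the Cauchy–Schwarz inequality gives

$$|p_n(z)|^2\le C\sum_k|z|^{2k}b_k^{-2}\le\exp\big(C'\Lambda(1-|z|)\big),\qquad|z|<1 .$$

After adding finitely many points to $K$, we may assume that its complementary arcs satisfy $|I|\le1/8$. Replace each $I$ by the circular arc $\Gamma_I$ in the disc that has the same endpoints and is orthogonal to $\mathbb T$. Together with $K$, these arcs form a rectifiable Jordan curve around $0$. Let $\omega$ be harmonic measure on this curve, seen from $0$. The maximum principle gives $\omega\le m$ on $K$. The F. and M. Riesz theorem on rectifiable boundaries gives $\omega(S)>0$.

The part of the curve within distance $d$ of a point of $\mathbb T$ has $\omega$-measure at most $Cd$. This follows by comparison with the Poisson integral of the indicator of an arc of length comparable to $d$. A point of $\Gamma_I$ with $1-|z|\le\ell$ lies within $C\min\{\ell,|I|\}$ of an endpoint of $I$. Consequently,

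$$\int_{\Gamma_I}\Lambda(1-|z|)\,d\omega\le C\int_0^{|I|}\Lambda(\ell)\,d\ell\le C'h(|I|).$$

These bounds are summable over $I$, so subharmonicity yields

$$\log|p_n(0)|^2\le C+\int_K|\log w|\,dm+\int_K\log(|p_n|^2w)\,d\omega .$$

In the last integral, $K\setminus S$ contributes at most $\int|p_n|^2d\nu\le C$. By Jensen's inequality, $S$ contributes at most

$$\omega(S)\log\Big(\frac1{\omega(S)}\int_S|p_n|^2\,d\nu\Big)\longrightarrow-\infty .$$

This contradicts $p_n(0)\to1$.

*Step 2: outer functions that are small outside $E'$.* Now put $S=\mathbb T\setminus E'$ and $W=\log^+(1/w)$. Divide $\mathbb T$ into $n\ge2$ equal arcs $I$, and let $L=\Lambda(1/n)$. We claim that each $I$ carries a bounded function $f_I$ with

$$0\le f_I\le W1_I,\qquad\int f_I\,dm=\tfrac14L\,|I\cap S|,\qquad\int_Jf_I\,dm\le h(|J|)\ \text{ for arcs }J\subset I.$$

For $h=1$ this holds because $|I\cap S|>0$ implies $\int_IW\,dm=\infty$.

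Otherwise, take a family $(J_i)$ for which the expression in Fact 1 is finite. Remove the interiors of the $J_i$ from $\bar I$. By subadditivity of $h$, what remains is an $h$-Carleson set, and $\log w$ is integrable on it. Hence the $J_i$ cover almost all of $I\cap S$, and

$$\sum_i h(|J_i|)\ge h(|I\cap S|)\ge L\,|I\cap S|.$$

Fact 1, followed by truncation and scaling, proves the claim.

The bounded function $f=\sum_If_I-\frac14L1_S$ has mean zero on each $I$. Thus $\int_Jf\,dm\le2h(|J|)$ for every arc $J$. Let $\ell=1-|z|$. The Poisson kernel at $z$ is at most $2/\ell$, has integral one, and has arcs as superlevel sets. Integrating over the levels and using $h(|J|)\le h(\ell)+\Lambda(\ell)|J|$, we see that the Poisson integral of $f$ at $z$ is at most $6\Lambda(\ell)$.

Let $O_n$ be outer with $\log|O_n|=L^{-1/2}f$. Then $O_n(0)=1$, and for $L\ge4$,

$$|O_n(z)|\le e^{6L^{-1/2}\Lambda(1-|z|)}\ \text{ for }|z|<1,\qquad|O_n|^2w\le\max\{w,1\}\,e^{-\frac12\sqrt L\,1_S}\ \text{ on }\mathbb T.\tag{2.3}$$

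As $n\to\infty$ we have $L\to\infty$. Montel's theorem and the maximum principle show that $O_n\to1$ locally uniformly in the disc.

*Step 3: $E\subset E'$.* Let $g\in\mathcal G$. By (2.3), the functions $\bar O_ng$ are bounded in $L^2(m)$ and tend to zero in $L^2(S,m)$. We show that they converge weakly to $g$, which gives $g=0$ a.e. on $S$.

Fix $k\in\mathbb Z$. The $k$th coefficient of $\bar O_ng$ is $\sum_{l\ge0}\overline{\hat O_n(l)}\,\hat g(k+l)$. The term with $l=0$ equals $\hat g(k)$, and every other term tends to zero. For large $N$ and $0<\ell\le1/2$, Parseval's identity on $|z|=1-\ell$ and (2.3) give

$$\sum_{N\le l<2N}|\hat O_n(l)\,\hat g(k+l)|\le\exp\big(4N\ell+6L^{-1/2}\Lambda(\ell)\big)\,b_{N+k}\,\|g\|_* .$$

For some $c>0$ and all large $N$ we have $b_{N+k}\le e^{-cM(N)}$. Choose $\ell=cM(N)/(16N)$. In all three rows $\Lambda(\ell)\le CM(N)$. For large $n$, the right-hand side is therefore at most $e^{-cM(N)/2}\|g\|_*$. This is summable over $N=2^i$, so the $k$th coefficient converges to $\hat g(k)$. □

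## 3. Relation to the minimax error

For $\varepsilon>0$, let $\lambda\in(0,\varphi_0)$ solve Pinsker's equation

$$\varepsilon^2\sum_j\frac{(\varphi_j/\lambda-1)_+}{b_j^2}=R^2,\tag{3.1}$$

and put

$$\pi_j=(1-\lambda/\varphi_j)_+,\qquad P(\varepsilon)=\varepsilon^2\sum_j\pi_j/s_j .$$

### 3.1. Upper bound: Noise cancellation

**Proposition 2.** *If $\sigma=0$, one estimator recovers $x$ almost surely, for every $\delta>0$ and every $x$ with $\|x\|_\varphi<\infty$. If $\sigma>0$, then*

$$e_\nu^2(\delta)\le\min\{2r^2(\sigma\delta),\,P(\sigma\delta)\}.$$

*Proof.* Fix $k$. By Lemma 2 there are polynomials $p_n$ with real coefficients such that

$$\|p_n\|_b+\|p_n-z^k1_{\mathbb T\setminus E}\|_{L^2(\nu)}\le2^{-n}.$$

Hence

$$\tilde y_k:=y_k-\lim_n\sum_l\hat p_n(l)y_l=t_kx_k+\delta\xi_k^E,$$

where $\xi_k^E$ corresponds to $z^k1_E$ and has variance $\sigma^2$. The limit exists almost surely, and also in $L^2$, uniformly on $A_\varphi(R)$. If $\sigma=0$, we have found $x_k=\tilde y_k/t_k$.

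Otherwise put $\varepsilon=\sigma\delta$. A diagonal linear estimator applied to $\tilde y$ has the same error as under white noise of level $\varepsilon$. Apply spectral cut-off at the last $n$ with $\varepsilon\alpha_n\le R\varphi_n$, taking $n=-1$ and $\alpha_{-1}=0$ if there is none. Its squared error is at most

$$R^2\varphi_{n+1}^2+\varepsilon^2\alpha_n^2\le2r^2(\varepsilon).$$

The estimator with coefficients $\pi_k\tilde y_k/t_k$ has squared error at most $R^2\lambda^2+\varepsilon^2\sum\pi_j^2/s_j$. By (3.1), this equals $P(\varepsilon)$. □

### 3.2. Lower bounds: Reduction to white noise

We pass a Gaussian signal through a filter $g$ that also generates a part of the noise. For $g\in\mathcal G$ with real coefficients and $j\ge0$, put

$$U_j=\sum_{k\ge0}\hat g(k-j)^2\,\frac{t_j^2}{t_k^2},\qquad V_j=\sum_{k\ge0}\hat g(k-j)^2\,\frac{b_j^2}{b_k^2}.$$

Let $0\le\tau_j\le T$ for $j\ge0$. Assume that only finitely many $\tau_j$ are nonzero, and that $V_j<\infty$ for those indices. With independent $\eta_j\sim N(0,\delta^2\tau_j)$, define a random element $x$ by

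$$x_k=\frac1{t_k}\sum_j\hat g(k-j)\,\eta_j.\tag{3.2}$$

Then

$$\mathbf E\|x\|^2=\delta^2\sum_j\frac{\tau_jU_j}{s_j},\qquad \mathbf E\|x\|_\varphi^2=\delta^2\sum_j\frac{\tau_jV_j}{b_j^2}.$$

**Lemma 4.** *Let $q=\mathbf P(\|x\|_\varphi>R)$. Then*

$$e_\nu^2(\delta)\ge\big(1-15(1+T)\sqrt q\,\big)B,\qquad\text{where}\quad B:=\delta^2\sum_j\frac{\tau_j}{1+\tau_j}\,\frac{U_j}{s_j}.$$

*Proof.* Since $|g|^2\le w$, the noise can be realized as

$$\xi_k=\sum_{j\in\mathbb Z}\hat g(k-j)\zeta_j+\xi'_k .$$

Here $\zeta$ is white noise, $\xi'$ is stationary Gaussian with spectral measure $\nu-|g|^2m$, and $\eta,\zeta,\xi'$ are independent. With $\eta_j=0$ for $j<0$, the data become

$$y_k=\sum_{j\in\mathbb Z}\hat g(k-j)(\eta_j+\delta\zeta_j)+\delta\xi_k' .$$

They are a function of $\eta+\delta\zeta$ and $\xi'$. Given these two sequences, the $\eta_j$ are independent with variances $\delta^2\tau_j/(1+\tau_j)$. Hence every estimator has mean squared error at least $B$ under the prior (3.2).

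It remains to account for the constraint. Put $v=\mathbf E\|x\|^2\le(1+T)B$. We may assume $v>0$, and then $q>0$. Since $x$ is Gaussian, $\mathbf E\|x\|^4\le3v^2$. The closed convex set

$$F=\{x'\in A_\varphi(R),\ \|x'\|^2\le v/\sqrt q\}$$

therefore satisfies $\mathbf P(x\notin F)\le4q$.

Project an arbitrary estimator onto $F$. This does not increase its error on the event $x\in F$. By the Cauchy–Schwarz inequality, the complementary event contributes at most

$$2\sqrt{3v^2\cdot4q}+2\,\frac v{\sqrt q}\,4q\le15v\sqrt q$$

to the mean squared error. Thus $B\le e_\nu^2(\delta)+15v\sqrt q$. □

**Proposition 3.** *Let $\sigma>0$. Then $e_\nu(\delta)>0$. Under Assumption 1, we have $e_\nu(\delta)\ge c\,r(\delta)$ with $c>0$ independent of $\delta$ and $R$.*

*Proof.* Take $g$ from Lemma 3. For every $j$,

$$U_j\ge\gamma^2:=\sum_{l\ge0}\hat g(l)^2>0 .$$

Also $V_0=b_0^2\|g\|_*^2<\infty$. The first assertion follows from Lemma 4 with $\tau_0$ small and all other $\tau_j$ zero.

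Under Assumption 1 we have $V_j\le\|H\|_2^2$. Fix $n$, and choose $\tau_j=\tau$ for $j\le n$ and $\tau_j=0$ otherwise, where

$$\sqrt\tau=\min\Big\{1,\frac{R\varphi_n}{60\|H\|_2\,\delta\alpha_n}\Big\}.$$

Then $\mathbf E\|x\|_\varphi^2\le\delta^2\tau\|H\|_2^2\alpha_n^2/\varphi_n^2\le(R/60)^2$, so $\sqrt q\le1/60$. Lemma 4 with $T=1$ gives $e_\nu^2(\delta)\ge\frac14\gamma^2\tau\delta^2\alpha_n^2$, that is,

$$e_\nu(\delta)\ge\frac\gamma2\min\Big\{\delta\alpha_n,\frac{R\varphi_n}{60\|H\|_2}\Big\}.\tag{3.3}$$

Now take the supremum over $n$. □

For the exact constant we insert a truncated form of Pinsker's prior into (3.2).

**Proposition 4.** *Let Assumption 1 hold, let $\sigma>0$, and suppose that $b_{k+1}/b_k\to1$. Then $e_\nu^2(\delta)\ge(1-o(1))P(\sigma\delta)$ as $\delta\to0$.*

*Proof.* Fix $\theta\in(0,1)$ and take $g$ and $H$ from Lemma 3. Since $b_{k+1}/b_k\le t_{k+1}/t_k\le1$, we also have $t_{k+1}/t_k\to1$. The terms of both $U_j$ and $V_j$ are bounded by $H(k-j)^2$. Dominated convergence gives

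$$U_j\to\|g\|_2^2,\qquad V_j\to\|g\|_2^2\qquad(j\to\infty).\tag{3.4}$$

Let $\lambda$ solve (3.1) for $\varepsilon=\sigma\delta$, and put

$$T=\frac\theta{1-\theta},\qquad\tau_j=\theta\min\{T,(\varphi_j/\lambda-1)_+\},\qquad a_j=\frac{\delta^2\tau_j}{b_j^2}.$$

Then $\tau_j/(1+\tau_j)\ge\theta^2\pi_j$ and $\sum a_j\le\theta R^2/\sigma^2$.

We first show that $\max_ja_j\to0$ as $\delta\to0$. Given $d$, choose $J\ge d$ such that $b_j^2\ge b_{j-d}^2/2$ for $j\ge J$. Since $\tau_j$ is non-increasing, $a_{j-i}\ge a_j/2$ for $0\le i\le d$ and $j\ge J$. Hence $a_j\le2R^2/(d\sigma^2)$ for $j\ge J$. The finitely many remaining $a_j$ are $O(\delta^2)$.

Together with (3.4), this yields

$$\limsup_{\delta\to0}\mathbf E\|x\|_\varphi^2=\limsup_{\delta\to0}\sum_ja_jV_j\le\theta R^2 .$$

Next let $G(i)=\sum_lH(l)H(l+i)$. This sequence is bounded and tends to zero as $|i|\to\infty$. By (2.2) and the formula for the variance of a Gaussian quadratic form,

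$$\operatorname{Var}\|x\|_\varphi^2\le2\sum_{i,j}a_ia_j\,G(i-j)^2 .$$

The terms with $|i-j|>d$ have uniformly small sum when $d$ is large. For fixed $d$, the others sum to $O(\max_ja_j)$. The variance therefore tends to zero, and Chebyshev's inequality gives $q\to0$.

Finally, $\lambda\to0$, so $\sum\pi_j/s_j\to\infty$ while each single term stays bounded. By (3.4),

$$B\ge\theta^2\delta^2\sum_j\frac{\pi_jU_j}{s_j}\ge(\theta^3-o(1))\,P(\sigma\delta).$$

Apply Lemma 4 and let $\theta\to1$. □

White noise satisfies (2.1) and has $\sigma=1$. Propositions 2–4 apply to it as well, and together they prove the main result.

**Theorem 3.** *Let $\xi$ be any centered stationary Gaussian sequence of unit variance.*

1. *If $\sigma=0$, then $e_\nu(\delta)=0$ for all $\delta,R>0$. If $\sigma>0$, then $e_\nu(\delta)>0$ for all $\delta,R>0$.*

2. *If $\sigma>0$ and Assumption 1 holds, then there is $c>0$ such that*
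$$c\,r(\delta)\le e_\nu(\delta)\le\sqrt2\,r(\delta)\qquad\text{for all }\delta,R>0 .$$

3. *If moreover $b_{k+1}/b_k\to1$, then*
$$\lim_{\delta\to0}\frac{e_\nu(\delta)}{e_m(\sigma\delta)}=\lim_{\delta\to0}\frac{e_\nu(\delta)}{\sqrt{P(\sigma\delta)}}=1 .$$

The degree of ill-posedness is meant to serve all source conditions at once. In that sense, the first question of the introduction has the same answer for every operator.

**Corollary 1.** *Fix $A$. The relation $e_\nu\asymp r$ holds for every positive index function if and only if $\nu$ satisfies Szegő's condition. In that case*

$$\frac1{120}\exp\Big(\frac12\int\log w\,dm\Big)\,r(\delta)\le e_\nu(\delta)\le\sqrt2\,r(\delta).$$

*Proof.* Under (2.1), use (3.3) with $g=\bar D$, for which $\gamma=D(0)$ and $\|H\|_2\le1$. If (2.1) fails, choose $\varphi$ with $\varphi_k\le e^{-k}$. Then $e_\nu=0$ by Propositions 1 and 2. □

## 4. Examples

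**Example 1.** Let $t_k=(k+1)^{-a}$ and $\varphi(t)=t^{\mu/(2a)}$, with $a,\mu>0$. Then $b_k=(k+1)^{-a-\mu}$ satisfies (b), and $\sqrt{P(\varepsilon)}$ is asymptotic to a constant times $\varepsilon^{\mu/(\mu+a+1/2)}$. For every stationary noise we obtain

$$\lim_{\delta\to0}\frac{e_\nu(\delta)}{e_m(\delta)}=\sigma^{\frac\mu{\mu+a+1/2}},$$

with $\sigma$ given by Theorem 2 for $h(\ell)=\ell\log(e/\ell)$.

If $w$ is continuous outside a closed null set, then $\sigma^2=\int w\,dm$. Thus ARMA noise, fractional Gaussian noise, and noise with a flat spectrum on a frequency band all give exactly the white noise asymptotics.

A two-valued density can give any value of $\sigma$. For $i\ge1$, let $N_i=2^{3^i}$ and $\epsilon_i=2^{-i-1}$. Remove from $\mathbb T$ the open arcs of length $\epsilon_i/N_i$ centered at the $N_i$th roots of unity. The remaining set $K$ is symmetric, and $|K|\ge1/2$. Sets of this kind appear in [6].

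Suppose that an $h$-Carleson set $K'$ of positive measure lies in $K$ up to a null set. Its complementary arcs longer than $N_i^{-1/2}$ meet at most $N_i(1-|K'|)+2\sqrt{N_i}$ of the arcs removed at stage $i$. For large $i$, its shorter complementary arcs must therefore have total length at least $\epsilon_i|K'|/2$. They contribute at least $\frac14\epsilon_i|K'|\log N_i$ to $\sum h(|I|)$. This tends to infinity, a contradiction.

Now let $w$ be the uniform density on $K\cup I$, where $I$ is a symmetric arc. Deleting the interior of $I$ from an $h$-Carleson set leaves an $h$-Carleson set, so the core is $I$. Thus $\sigma^2=|I|/|K\cup I|$, which takes every value in $[0,1]$. For $I=\emptyset$, the problem is solved without error for all $a,\mu>0$.

**Example 2.** A larger degree of ill-posedness can make the problem easier. Fix the class given by $\varphi_k=(k+1)^{-\mu}$, and let $\nu$ have a density $w(e^{i\vartheta})$ proportional to $e^{-1/|\vartheta|}$, $|\vartheta|\le\pi$. Then $\log w$ is integrable on every closed arc that avoids the point $1$, but not on $\mathbb T$. Let $t_k=e^{-k^\beta}$.

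For $0<\beta<1$ we have $\sigma=1$, and

$$e_\nu(\delta)\sim e_m(\delta)\asymp\log^{-\mu/\beta}(1/\delta).$$

For $\beta\ge1$, with the same class and the same noise, $e_\nu(\delta)=0$.

**Example 3.** Assumption 1 cannot be omitted from the second part of Theorem 3. Let $n_1=2$ and $n_{i+1}=n_i^8$. Put $t_0=t_1=1$ and

$$t_{n_i}=n_i^{-2},\qquad t_k=n_i^{-4}\quad(n_i<k<n_{i+1}).$$

Take $\varphi(t)=\sqrt t$ and $R=1$, and let $w$ be the uniform density on a proper symmetric arc. Since $k^{-8}\le b_k\le k^{-1}$ for $k\ge2$, Theorem 2 gives $\sigma=1$. The error is therefore positive.

At $n=n_i$ and $\delta=n^{-4}$ we have $r(\delta)\ge n^{-2}$. Estimate $x_k$ by $y_k/t_k$ for $k<n$ and by zero for $k>n$. These coordinates contribute at most $n^{-6}+n^{-8}$ to the squared error. Estimate $x_n$ by $t_n^{-1}\sum_l\hat p(l)y_{n+l}$, where $p$ is a fixed polynomial with real coefficients and $p(0)=1$. This contributes at most $n^{-4}\int|p|^2d\nu+n^{-12}\|p\|_2^2$.

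By Szegő's theorem, $\int|p|^2d\nu$ can be made arbitrarily small. Hence $\liminf_{\delta\to0}e_\nu(\delta)/r(\delta)=0$.

## 5. Conclusion

For regular problems, stationary correlation changes the degree of ill-posedness by a single factor $\sigma$. Its square is the spectral mass on the core, the part of the spectrum where the noise cannot be separated from smooth signals. If $\sigma>0$, the degree $\alpha$ gives the correct order of accuracy, and in the subexponential range $\sigma$ also gives the exact constant. If $\sigma=0$, the noise can be removed completely. No intermediate rates occur.

Complete removal uses the whole sequence (1.1). The proof of Proposition 2 shows that finitely many coefficients suffice to come within any prescribed tolerance of its bounds, but we have not estimated how many are needed.
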